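# Location and number of local minimizers in subgroup analysis for Gaussian high-dimensional functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave fusion of subject-specific intercepts, combined with a group penalty, is used to find subgroups and select functional predictors at once. Existing theory shows that one local minimizer of this criterion is correct. We describe the others. Assume Gaussian predictors, a fixed smooth sparse coefficient and standard tuning, and consider local minimizers with at most $L$ subgroups, $L$ fixed, whose coefficient norm stays below a diverging bound. Their coefficient functions asymptotically fill a ball around the truth in the prediction norm, and the radius is a positive constant when $L\ge2$. Every smooth sparse function inside the ball is estimated by some strict local minimizer, with exact support recovery and at the rate known for the true coefficient. We also determine the exponential growth rate of the number of subgroup structures that lead to each such function. Among these local minimizers, those with nearly the smallest residual sum of squares are consistent in the prediction norm.

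*AMS 2020 subject classifications:* primary 62R10; secondary 62H30, 62J07.

*Keywords:* Concave fusion, Functional data analysis, Local minimizers, Quantization, Subgroup analysis.

## 1. Introduction

Functional linear regression relates a scalar response to random curves. Principal component estimators for this model are well understood [7], and concave penalties allow them to be combined with variable selection [9]. For heterogeneous populations, Ma and Huang [12] gave each subject its own intercept and penalized all pairwise differences of the intercepts. Zhang et al. [18] joined these two ideas in a criterion that identifies subgroups and selects among many functional predictors.

Our question comes from the display-panel data analyzed in [18]. Two predictors are selected there when the intercept is common, and four when subgroups are allowed. A logistic regression then suggests that the fitted subgroups depend on two of the selected predictors. Groups that depend on the predictors can change a regression coefficient, and the criterion is free to form such groups. How far can they move the estimated coefficient functions, and which predictors can they add or remove?

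The available theory does not answer this. The oracle theorems in [12,18] assert that a correct local minimizer exists. For homogeneous regression with a concave penalty, Loh and Wainwright [11] proved much more: under restricted strong convexity and a norm constraint, all stationary points are close to the truth. Guarantees for other fusion criteria [1,15] concern the levels of observed categorical predictors. To our knowledge, the set of local minimizers has not been determined for criteria that fuse subject-specific intercepts.

In this paper, we determine its limiting coefficient functions. We assume fully observed Gaussian predictors, whose number diverges, and a fixed number of important ones. We consider local minimizers with at most $L$ subgroups, for fixed $L$, under a diverging bound on the coefficient norm. There are three contributions.

First, the coefficient functions fill a ball around the truth, of radius $R_L$ in the prediction norm. Every smooth sparse function in its interior enjoys the selection consistency and convergence rate that [18] gives for the true coefficient. This also determines, apart from a boundary case, which finite sets of predictors can be selected.

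Second, we count the subgroup structures that lead to a given function in the interior. Their number grows exponentially, and we find the exact exponent.

Third, we evaluate these quantities. The radius is asymptotic to $0.303\,\sigma L$ for large $L$, where $\sigma^2$ is the variance of the intercept plus the error. For a homogeneous model with normal errors, both the radius and the exponent reduce to scalar quantization problems.

Several ideas come from elsewhere. Our verification of local minimality adapts the oracle argument of [12]. The radius is a worst-case omitted variable bias. Such biases are usually bounded through the strength of the omitted variable [2,8], and some Cornfield-type conditions also involve its number of levels [5]. Cochran [3] used optimal grouping of a normal variable to study subclassification. The optimization that defines $R_L$ is related to the disclosure problem of Rayo and Segal [14].

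Section 2 sets out the model and the criterion. Section 3 contains the conditions and results, Section 4 gives numerical values, and Section 5 concludes. All proofs are in the Appendix.

## 2. Local minimizers of the fused functional regression criterion

### 2.1. Model

We observe independent copies $(x_i,y_i)$, $i\in\{1,\dots,n\}$, where $x_i=(x_{i1},\dots,x_{ip})$ has components in $L^2[0,1]$ and

$$
y_i=\mu_i^0+\langle x_i,b^0\rangle+\epsilon_i,\qquad \langle x_i,b\rangle=\sum_{j=1}^p\int_0^1x_{ij}(t)b_j(t)\,dt. \tag{1}
$$

Subjects with equal $\mu_i^0$ form a true subgroup. Put $u_i=\mu_i^0+\epsilon_i$.

For $b=(b_j)$, let $\mathcal A(b)=\{j:b_j\ne0\}$ and

$$
\|b\|^2=\sum_j\|b_j\|^2,\qquad \|b\|_1=\sum_j\|b_j\|,\qquad \|b\|_x^2=\operatorname{Var}\langle x,b\rangle .
$$

The last is the prediction norm. We write $Xb$ for the vector with entries $\langle x_i,b\rangle$, and $\|w\|_n^2=n^{-1}\sum_iw_i^2$ for $w\in\mathbb R^n$.

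### 2.2. Estimation

Let $\hat C_j=n^{-1}\sum_ix_{ij}\otimes x_{ij}$, and let $\hat P_j$ project onto its first $s$ eigenfunctions. Write $\hat Pb=(\hat P_jb_j)_j$ and $\mathcal V=\{b:\hat Pb=b\}$. The criterion in Theorem 1 of [18], expressed through functions instead of scores, is

$$
Q_n(\mu,b)=\frac12\sum_{i=1}^n\big(y_i-\mu_i-\langle x_i,b\rangle\big)^2+\sum_{i<i'}P(|\mu_i-\mu_{i'}|,\lambda_1)+n\sum_{j=1}^pP(\|b_j\|,\lambda_2) \tag{2}
$$

on $\mathbb R^n\times\mathcal V$. Here $P$ is the minimax concave penalty: $P(\theta,\lambda)=\lambda\theta-\theta^2/6$ for $0\le\theta\le3\lambda$, and $P(\theta,\lambda)=3\lambda^2/2$ for larger $\theta$.

The subgroup structure of $(\hat\mu,\hat b)$ is the partition of the subjects by the value of $\hat\mu_i$. Given a bound $A_n$, define

$$
\mathcal M_L=\big\{\text{local minimizers }(\hat\mu,\hat b)\text{ of }Q_n\text{ with at most }L\text{ subgroups and }\|\hat b\|_1\le A_n\big\}.
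$$

The bound plays the role of the side constraint in [11].

### 2.3. Labellings

The limit of $\mathcal M_L$ is described by a two-dimensional problem. Let $z\sim N(0,1)$ and $u$ be independent, with $u$ distributed as $u_i$. A *labelling* is a random variable $G\in\{1,\dots,L\}$ defined jointly with $(z,u)$. It need not be a function of $(z,u)$. Set

$$
W(U,V)=\mathrm E\operatorname{Cov}(U,V\mid G),\qquad \tau(G)=\frac{W(z,u)}{W(z,z)} .
$$

Thus $\tau(G)$ is the slope of $u$ on $z$ when each label has its own intercept. With $H$ denoting Shannon entropy in nats, define

$$
R_L=\sup_G\tau(G),\qquad \Psi_L(t)=\sup\{H(G\mid z,u):\tau(G)\ge t\}. \tag{3}
$$

We have $R_1=0$. Lemma 6 shows that, for $L\ge2$, $R_L>0$ and $\Psi_L(t)>0$ on $[0,R_L)$.

## 3. Theoretical properties

We use the following conditions.

**(C1)** The predictors are the first $p$ terms of a fixed sequence of jointly Gaussian centred elements of $L^2[0,1]$. The covariance operator $C_j$ has eigenpairs $(\kappa_{jk},\phi_{jk})$. For some $a>1$ and $C>0$,
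$$C^{-1}k^{-a}\le\kappa_{jk}\le Ck^{-a},\qquad \kappa_{jk}-\kappa_{j,k+1}\ge C^{-1}k^{-a-1}.$$
For each finite set $\mathcal A$ there is $c_{\mathcal A}>0$ such that $\|b\|_x^2\ge c_{\mathcal A}\sum_j\langle C_jb_j,b_j\rangle$ whenever $\mathcal A(b)\subseteq\mathcal A$.

**(C2)** The coefficient $b^0$ is fixed and belongs to $\mathcal B$. This is the class of all $b$ with finite $\mathcal A(b)$ and $b_j=\sum_k\beta_{jk}\phi_{jk}$, where $\sup_{j,k}k^{\nu}|\beta_{jk}|<\infty$.

**(C3)** The intercepts and the errors are independent i.i.d. sequences with fixed laws, independent of the predictors. The intercept takes $K\ge1$ values and $\mathrm E\epsilon_i=0$. The variable $u_i$ is sub-Gaussian, with mean zero and variance $\sigma^2>0$.

**(C4)** $p\to\infty$, $s\to\infty$, $s^{2a+2}/n\to0$ and $s^{2\nu-1}/n\to\infty$.

**(C5)** $\lambda_1\to0$, $n\lambda_1^2\to\infty$, $\lambda_2\to0$ and $(s+\log p)/(n\lambda_2^2)\to0$. Also $A_n\to\infty$ and $A_n^2\log p/n\to0$.

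**Remark 1.** The last part of (C1) holds for independent predictors. Centring $u_i$ loses no generality, since (2) is equivariant under shifts of the response. The restrictions on $s$ are among those in [18]. For fixed numbers of subgroups and important predictors, the tuning conditions of [18] imply our restrictions on $\lambda_1$ and $\lambda_2$.

**Theorem 1.** *Assume (C1)–(C5), and fix $L\ge1$.*

*(i) We have $\sup_{(\hat\mu,\hat b)\in\mathcal M_L}\|\hat b-b^0\|_x\le R_L+o_p(1)$.*

*(ii) Let $b\in\mathcal B$ satisfy $\|b-b^0\|_x<R_L$. With probability tending to one, $\mathcal M_L$ contains a strict local minimizer with $\mathcal A(\hat b)=\mathcal A(b)$. It can be chosen so that*

$$
\|\hat b-b\|_x^2=O_p(s/n),\qquad \|\hat b-b\|^2=O_p(s^{a+1}/n).
$$

**Remark 2.** The rate $s^{a+1}/n$ is the one obtained for $b^0$ in [18] when the numbers of subgroups and important predictors are fixed. Hence the existence of a local minimizer with exact support and this rate does not single out $b^0$. For $L=1$, part (i) says that all members of $\mathcal M_1$ are consistent in the prediction norm, in agreement with [11]. Allowing a second subgroup destroys this property.

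Let $N_n(b,\delta)$ be the number of partitions that occur as the subgroup structure of some member of $\mathcal M_L$ with $\|\hat b-b\|_x\le\delta$.

**Theorem 2.** *Assume (C1)–(C5), and fix $L\ge2$. Let $b\in\mathcal B$ and $t=\|b-b^0\|_x<R_L$. There is a sequence $\delta_n^*\to0$ such that, whenever $\delta_n\to0$ and $\delta_n\ge\delta_n^*$,*

$$
n^{-1}\log N_n(b,\delta_n)\to\Psi_L(t)>0\quad\text{in probability}.
$$

The limit depends on $b$ only through its distance from the truth. To evaluate (3), define the $L$-point quantization error of a variable $U$ by

$$
D_L(U)=\min_{c_1,\dots,c_L}\mathrm E\min_l(U-c_l)^2,
$$

and write $D_L=D_L(z)$.

**Theorem 3.** *Assume (C3).*

*(i) For every $L$, $R_L\le\sigma/(2D_L^{1/2})$. As $L\to\infty$,*

$$
R_L\sim\frac{\sigma}{2D_L^{1/2}}\sim\frac{\sigma L}{(2\pi\sqrt3)^{1/2}} .
$$

*(ii) If $u$ is normal, then $R_L=\sigma(1-D_L)/(2D_L^{1/2})$. For $0\le t<R_L$,*

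$$
\Psi_L(t)=\sup\Big\{H(G\mid w):\ \mathrm E\operatorname{Var}(w\mid G)\le e^{-2\operatorname{arsinh}(t/\sigma)}\Big\}\le\log L-\operatorname{arsinh}(t/\sigma).
$$

*The supremum is over $L$-valued $G$ defined jointly with $w\sim N(0,1)$. For fixed $t$, the gap in the inequality tends to zero as $L\to\infty$.*

*(iii) If $\mu_i^0=\pm\alpha$ with equal probabilities, where $\alpha>0$, then $R_L>0.54\,\alpha$ for every $L\ge2$.*

**Remark 3.** By (iii), the radius grows without bound as two balanced true subgroups move apart. In (ii), $\operatorname{arsinh}(t/\sigma)$ equals Wyner's common information of a normal pair with correlation $t/(t^2+\sigma^2)^{1/2}$; see [17] for that quantity.

The following corollaries assume (C1)–(C5). The first describes the selected predictors.

**Corollary 1.** *For a fixed finite set $\mathcal A$, let $\Delta(\mathcal A)=\inf\{\|b-b^0\|_x:\mathcal A(b)\subseteq\mathcal A\}$. With probability tending to one, some member of $\mathcal M_L$ selects exactly $\mathcal A$ if $\Delta(\mathcal A)<R_L$, and none does if $\Delta(\mathcal A)>R_L$.*

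In particular, two subgroups suffice to add any fixed finite set of irrelevant predictors. The second corollary relies on the predictors being infinite-dimensional.

**Corollary 2.** *Let $K\ge2$, and fix $\eta>0$, $M>0$ and $j\notin\mathcal A(b^0)$. With probability tending to one, some member of $\mathcal M_K$ has $K$ subgroups, classifies at least $(1-\eta)n$ subjects correctly, and satisfies $\|\hat b_j\|\ge M$.*

The third gives a way to choose among local minimizers.

**Corollary 3.** *Fix $L$. If $(\hat\mu,\hat b)\in\mathcal M_L$ and $\|y-\hat\mu-X\hat b\|_n^2$ is within $o_p(1)$ of its infimum over $\mathcal M_L$, then $\|\hat b-b^0\|_x=o_p(1)$.*

## 4. Numerical illustration

Table 1 evaluates Theorem 3 using the quantization errors tabulated by Max [13]. For normal $u$ and two subgroups, $D_2=1-2/\pi$ and $R_2=\sigma\{\pi(\pi-2)\}^{-1/2}$.

**Table 1.** Radius of the ball of local minimizers, in units of $\sigma$.

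| $L$ | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|
| $D_L$ | 0.363 | 0.190 | 0.117 | 0.080 | 0.035 |
| $R_L/\sigma$ for normal $u$ | 0.53 | 0.93 | 1.29 | 1.63 | 2.60 |
| Upper bound for every $u$ | 0.83 | 1.15 | 1.46 | 1.77 | 2.69 |

Next, consider independent predictors and two balanced subgroups at $\pm\alpha$. Take any collection of important predictors whose joint contribution to the response has standard deviation at most $0.54\,\alpha$. By Corollary 1, with probability tending to one, a local minimizer with at most two subgroups omits all of them.

These results do not show that the fit reported in [18] is displaced. They do show that dependence between fitted subgroups and selected predictors can be produced by the criterion itself. In our model the true subgroups are independent of the predictors, whereas $\tau(G)\ne0$ requires $G$ to depend on $z$.

## 5. Conclusions

For Gaussian functional predictors, the local minimizers of (2) with a fixed bound on the number of subgroups, and a diverging bound on the norm, fill a ball in the prediction norm. Exponentially many subgroup structures lead to each smooth sparse interior point. Local minimality therefore does not justify the estimated coefficients or the selected predictors. Attaining nearly the smallest residual sum of squares for a given $L$ does give consistency in the prediction norm.

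We have not determined which local minimizer a particular algorithm returns. The cases of a diverging $L$, a diverging number of important predictors, non-Gaussian predictors and discretely observed curves also remain open.

## Appendix A. Auxiliary lemmas

Conditions (C1)–(C5) are assumed throughout. The constants $c,C>0$ do not depend on $n$. Put $\varrho_n=(s/n)^{1/2}$, and let $\mathcal V_{\mathcal A}=\{d\in\mathcal V:\mathcal A(d)\subseteq\mathcal A\}$.

Given labels for the subjects, let $\Pi$ project onto vectors that are constant within labels, and set $\hat W(w,w')=n^{-1}w^\top(I-\Pi)w'$. This form is positive semidefinite, and $\hat W(w,w)\le\|w\|_n^2$.

For a labelling $G$, put $m_l(U)=\mathrm E(U1\{G=l\})$. Omitting labels of probability zero,

$$
W(U,V)=\mathrm E(UV)-\sum_l\frac{m_l(U)m_l(V)}{m_l(1)},\qquad W(U,U)\ge D_L(U). \tag{A.1}
$$

The inequality holds because $\mathrm E(U\mid G)$ takes at most $L$ values. Optimal centres exist [6], and equality holds when $G$ indicates the nearest one.

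Let $g_1,\dots,g_p$ be centred Gaussian elements of a Hilbert space, with covariance operators of trace at most $T$ and norm at most $V$. Gaussian concentration gives

$$
\mathrm E\max_j\|g_j\|\le T^{1/2}+C(V\log p)^{1/2}. \tag{A.2}
$$

**Lemma 1.** *For $b\in\mathcal B$, $\|b-\hat Pb\|+\|X(b-\hat Pb)\|_n=O_p(\varrho_n)$. For a fixed finite $\mathcal A$, with probability tending to one,*

$$
\sum_j\langle C_jd_j,d_j\rangle+s^{-a}\|d\|^2\le C\|d\|_x^2\qquad\text{for all }d\in\mathcal V_{\mathcal A}. \tag{A.3}
$$

**Proof.** Fix $j$, and let $\Delta_n=\|\hat C_j-C_j\|_{\rm op}=O_p(n^{-1/2})$. By (C4), $s^{a+1}\Delta_n=o_p(1)$ and $\nu>a+3/2$.

The projector $\hat Q=I-\hat P_j$ commutes with $\hat C_j$, and $\|\hat C_j\hat Q\|_{\rm op}\le\kappa_{j,s+1}+\Delta_n$ by Weyl's inequality. The identity
$$\kappa_{jk}\hat Q\phi_{jk}=\hat C_j\hat Q\phi_{jk}+\hat Q(C_j-\hat C_j)\phi_{jk}$$
therefore gives $(\kappa_{jk}-\kappa_{j,s+1}-\Delta_n)\|\hat Q\phi_{jk}\|\le\Delta_n$. With probability tending to one, it follows that $\|\hat Q\phi_{jk}\|\le Ck^{a+1}\Delta_n$ for all $k\le s$. Then

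$$
\|\hat Qb_j\|\le C\Delta_n\sum_{k\le s}k^{a+1-\nu}+Cs^{1/2-\nu}=O_p(\varrho_n).
$$

The first claim follows, since $\mathcal A(b)$ is finite and $\|\hat C_j\|_{\rm op}=O_p(1)$.

For $d_j$ in the range of $\hat P_j$, Weyl's inequality gives $\langle C_jd_j,d_j\rangle\ge(\kappa_{js}-2\Delta_n)\|d_j\|^2$. With probability tending to one, this is at least $cs^{-a}\|d_j\|^2$. Now (A.3) follows from (C1). □

Call a labelling with slope $t=\tau(G)$ *regular* if the numbers $\alpha_l=\mathrm E(u-tz\mid G=l)$ are distinct over the labels of positive probability.

**Lemma 2.** *Let $v\in\mathcal B$, $\|v\|_x=1$ and $z_i=\langle x_i,v\rangle$. Let $G$ be a regular labelling with slope $t\in\mathbb R$, and put $b=b^0+tv$. Suppose that the triples $(x_i,u_i,G_i)$ are i.i.d., that $(z_i,u_i,G_i)$ has the law of $(z,u,G)$, and that $G_i$ is conditionally independent of $x_i$ given $(z_i,u_i)$.*

*Let $(\hat\mu,\hat b)$ be the least squares fit with $\hat\mu$ constant within labels and $\hat b\in\mathcal V_{\mathcal A(b)}$. With probability tending to one, it is a strict local minimizer in $\mathcal M_L$, its subgroups are given by the $G_i$, and $\mathcal A(\hat b)=\mathcal A(b)$. It attains the rates in Theorem 1(ii), and its residual vector $r$ satisfies $\|r\|_n^2\to W(u-tz,u-tz)$ in probability.*

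**Proof.** Write $\mathcal A=\mathcal A(b)$ and
$$e_i=y_i-\alpha_{G_i}-\langle x_i,b\rangle=u_i-tz_i-\alpha_{G_i}.$$
Then $\mathrm E(e_i\mid G_i)=0$ and $\mathrm E(e_iz_i)=W(u-tz,z)=0$.

Decompose $x_{ij}=f_jz_i+x_{ij}^\perp$, where $f_j=\mathrm E(z_ix_{ij})$. By Gaussianity and the conditional independence, $x_i^\perp$ is independent of $(z_i,u_i,G_i)$. Hence $\mathrm E(e_ix_{ij})=0$ for every $j$. Both $\|f_j\|$ and $\mathrm E\|x_{ij}^\perp\|^2$ are bounded uniformly in $j$.

*Step 1: curvature.* The total and within-label sample covariance operators of $x_{i\mathcal A}=(x_{ij})_{j\in\mathcal A}$ are within $O_p(n^{-1/2})$ of their population versions in operator norm. For each fixed $d$, the variable $\langle x,d\rangle$ is normal. By (A.1), its within-label variance is at least $D_L\|d\|_x^2$. Since $s^an^{-1/2}\to0$, (A.3) shows that, with probability tending to one,

$$
\tfrac12D_L\|d\|_x^2\le\hat W(Xd,Xd)\le\|Xd\|_n^2\le2\|d\|_x^2\qquad\text{for all }d\in\mathcal V_{\mathcal A}. \tag{A.4}
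$$

*Step 2: rates.* Let $\Lambda$ be the block diagonal operator with blocks $C_j+s^{-a}I$, $j\in\mathcal A$. By (C1), $\sum_k\kappa_{jk}/(\kappa_{jk}+s^{-a})\le Cs$. Applying the Cauchy–Schwarz inequality to each score gives
$$\mathrm E\big\{(1+e_i^2)\|\Lambda^{-1/2}x_{i\mathcal A}\|^2\big\}\le Cs.$$

The label averages $\bar e_l$ are $O_p(n^{-1/2})$, and $e_ix_{i\mathcal A}$ has mean zero. Therefore

$$
\Big\|\Lambda^{-1/2}n^{-1}\sum_i(e_i-\bar e_{G_i})x_{i\mathcal A}\Big\|=O_p(\varrho_n).
$$

By (A.3), $|\hat W(Xd,e)|\le O_p(\varrho_n)\|d\|_x$ uniformly on $\mathcal V_{\mathcal A}$.

For $d=\hat b-\hat Pb$, the normal equations give
$$\hat W(Xd,Xd)=\hat W(Xd,e)+\hat W\{Xd,X(b-\hat Pb)\}.$$
Lemma 1 and (A.4) yield $\|d\|_x=O_p(\varrho_n)$, and (A.3) yields $\|d\|=O_p(s^{a/2}\varrho_n)$. These imply the stated rates and $\|X(\hat b-b)\|_n=O_p(\varrho_n)$.

Consequently, the fitted intercepts satisfy $\hat\alpha_l-\alpha_l=O_p(\varrho_n)$, and $\|r-e\|_n=O_p(\varrho_n)$. The limit of $\|r\|_n^2$ follows. Also $\|\hat b\|_1=O_p(1)$, so $\|\hat b\|_1\le A_n$ with probability tending to one.

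*Step 3: omitted predictors.* For every $j$,

$$
\Big\|\frac1n\sum_ir_ix_{ij}\Big\|\le\|f_j\|\Big|\frac1n\sum_ie_iz_i\Big|+\Big\|\frac1n\sum_ie_ix_{ij}^\perp\Big\|+\|r-e\|_n\Big(\frac1n\sum_i\|x_{ij}\|^2\Big)^{1/2}.
$$

The first term is $O_p(n^{-1/2})$ uniformly in $j$. Applying (A.2) conditionally on $e$ bounds the maximum of the second by $O_p\{(\log p/n)^{1/2}\}$. Applying (A.2) to $(x_{1j},\dots,x_{nj})$, and using $\log p=o(n)$, bounds the maximum of the third by $O_p(\varrho_n)$. By (C5), the maximum of the left side over $j\le p$ is $o_p(\lambda_2)$.

*Step 4: local minimality.* Let $g_l=\{i:G_i=l\}$. With probability tending to one, the following hold:

- The fitted intercepts are more than $3\lambda_1$ apart.
- $\|\hat b_j\|>3\lambda_2$ for $j\in\mathcal A$.
- $\max_j\|n^{-1}\sum_ir_ix_{ij}\|<\lambda_2/2$.
- $\max_i|r_i|<\lambda_1\min_l|g_l|/4$.

The last holds because $\max_i|r_i|=O_p(n^{1/2})$, the group sizes are of order $n$, and $n\lambda_1^2\to\infty$.

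For small $\delta\in\mathbb R^n$ and $d\in\mathcal V$, the increment $Q_n(\hat\mu+\delta,\hat b+d)-Q_n(\hat\mu,\hat b)$ then equals

$$
\frac n2\|\delta+Xd\|_n^2+\sum_l\Big\{\sum_{i<i'\in g_l}P(|\delta_i-\delta_{i'}|,\lambda_1)-\sum_{i\in g_l}r_i\delta_i\Big\}+\sum_{j\notin\mathcal A}\Big\{nP(\|d_j\|,\lambda_2)-\sum_ir_i\langle x_{ij},d_j\rangle\Big\}.
$$

The residuals sum to zero in each group, so
$$\sum_{i\in g_l}r_i\delta_i=|g_l|^{-1}\sum_{i<i'\in g_l}(r_i-r_{i'})(\delta_i-\delta_{i'}).$$
Also $P(\theta,\lambda)\ge\lambda\theta/2$ for $\theta\le3\lambda$. Every brace is therefore nonnegative. All the braces vanish only if $\delta$ is constant within labels and $d\in\mathcal V_{\mathcal A}$. In that case, (A.4) makes the first term positive unless $(\delta,d)=0$. □

**Lemma 3.** *There are random variables $\omega_n=o_p(1)$ such that every local minimizer of $Q_n$, with $h=\hat b-b^0$ and $\hat W$ formed from its subgroups, satisfies*

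$$
\hat W(Xh,u-Xh)\ge-\omega_n(1+\|Xh\|_n).
$$

**Proof.** The residual vector is $r=u-Xh-\hat\mu$. Fix a subgroup $g$ with mean residual $\bar r$. Let $N$ be the number of subjects outside $g$ whose intercept is at distance less than $3\lambda_1$ from that of $g$.

Shift the intercept of $g$ by a small $\theta$, and call the change in the criterion $f(\theta)$. The function $f$ is differentiable at zero, and

$$
\big|f'(0)+|g|\bar r\big|\le|g|N\lambda_1,\qquad f(\theta)\le\theta f'(0)+\tfrac12|g|(1-N/3)\theta^2 .
$$

Local minimality forces $f'(0)=0$ and $N\le3$. Hence $|\bar r|\le3\lambda_1$, which gives

$$
\|\Pi r\|_n\le3\lambda_1,\qquad \|r\|_n\le\|u\|_n+\|Xh\|_n+3\lambda_1 .
$$

Put $\gamma_j=n^{-1}\hat P_j\sum_ir_ix_{ij}$. First-order optimality in $b_j$ gives $\|\gamma_j\|\le\lambda_2$ and $\langle\gamma_j,\hat b_j\rangle\ge0$. Thus $n^{-1}r^\top X(\hat b-\hat Pb^0)\ge-\lambda_2\|b^0\|_1$.

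Since $(I-\Pi)r=(I-\Pi)(u-Xh)$,

$$
\hat W(Xh,u-Xh)=\frac{(r-\Pi r)^\top Xh}{n}\ge-\lambda_2\|b^0\|_1-\|r\|_n\|X(b^0-\hat Pb^0)\|_n-3\lambda_1\|Xh\|_n .
$$

Lemma 1 and (C5) complete the proof. □

**Lemma 4.** *Fix $C_0>0$, and let $\mathcal T_n=\{h:\|h\|_1\le C_0A_n\}$. Then $\sup_{h\in\mathcal T_n}\big|\|Xh\|_n-\|h\|_x\big|=o_p(1)$. For every bounded Lipschitz function $f$ on $\mathbb R^2$,*

$$
\sup_{v\in\mathcal T_n,\ \|v\|_x=1}\Big|\frac1n\sum_if(\langle x_i,v\rangle,u_i)-\mathrm Ef(z,u)\Big|=o_p(1).
$$

**Proof.** By (A.2) and (C5),
$$\mathrm E\sup_{h\in\mathcal T_n}|\langle x,h\rangle|\le CA_n(\log p)^{1/2}=o(n^{1/2}).$$

The matrix deviation inequality [16, Theorem 9.1.1] states that
$$\mathrm E\sup_{w\in T}\big|\|\Gamma w\|-n^{1/2}\|w\|\big|\le C\,\mathrm E\sup_{w\in T}|\langle g,w\rangle|,$$
where $\Gamma$ is a standard Gaussian matrix with $n$ rows and $g$ is a standard Gaussian vector. Apply it to finite subsets of $\mathcal T_n$, after whitening, and use separability. This gives the first claim.

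For the second, apply symmetrization and the contraction principle [10, Theorem 4.12] to the functions $f(\cdot,u_i)-f(0,u_i)$. With independent random signs $\varsigma_i$, the expected supremum is at most
$$Cn^{-1/2}+C\,\mathrm E\sup_{v\in\mathcal T_n}\Big|\Big\langle n^{-1}\sum_i\varsigma_ix_i,v\Big\rangle\Big|.$$
This tends to zero because $n^{-1/2}\sum_i\varsigma_ix_i$ has the law of $x$. □

We use Lemma 4 through subsequences. Take a countable convergence-determining family of functions $f$. Every subsequence has a further subsequence along which, almost surely, all these suprema and $\omega_n$ tend to zero and $\|u\|_n\to\sigma$. Along it, for any choices $v_n\in\mathcal T_n$ with $\|v_n\|_x=1$, the empirical law of $(\langle x_i,v_n\rangle,u_i)$ converges to that of $(z,u)$ weakly and with second moments.

**Lemma 5.** *Let $z^n,u^n\in\mathbb R^n$ be deterministic. Suppose that the empirical law of $(z_i^n,u_i^n)$ converges to that of $(z,u)$ weakly and with second moments. Let $t\ge0$, and let $\mathcal G_n\subseteq\{1,\dots,L\}^n$ be nonempty sets of label vectors on which $\hat W(z^n,u^n-tz^n)\ge-o(1)$ uniformly. Then $t\le R_L$ and*

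$$\limsup n^{-1}\log|\mathcal G_n|\le\Psi_L(t).$$

**Proof.** The $3L$ moments $n^{-1}\sum_i1\{G_i=l\}(1,z_i^n,u_i^n)$ are bounded. Rounding them to multiples of $1/n$ splits $\mathcal G_n$ into $O(n^{3L})$ classes.

Choose a label vector uniformly from the largest class, and let $\pi_i$ be the law of its $i$th entry. Subadditivity of entropy gives

$$
\log|\mathcal G_n|\le\sum_iH(\pi_i)+O(\log n).
$$

Pass to a subsequence that attains the upper limit and along which the empirical law of $(z_i^n,u_i^n,\pi_i)$ converges to that of some $(z,u,\pi)$. Let $G$ have conditional law $\pi$ given $(z,u,\pi)$. Then
$$H(G\mid z,u)\ge\mathrm EH(\pi)=\lim n^{-1}\sum_iH(\pi_i).$$

The squares of $z_i^n$ and $u_i^n$ are uniformly integrable under the empirical laws. Hence the class averages of the $3L$ moments converge to $m_l(1),m_l(z),m_l(u)$. So do the moments of any member of the class, since they are within $1/n$ of the averages.

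For a label with $m_l(1)=0$, its term in the sample version of (A.1) tends to zero, by the Cauchy–Schwarz inequality and uniform integrability. Thus $\hat W(z^n,u^n-tz^n)\to W(z,u-tz)$. This limit is nonnegative, so $\tau(G)\ge t$. Both claims follow. □

**Lemma 6.** *Let $L\ge2$. Then $R_L>0$. For $0\le t<R_L$, the following hold.*

*(i) There is a regular labelling with slope $t$, and $\Psi_L(t)>0$.*

*(ii) For each $\eta>0$, there is a regular labelling with $|\tau(G)-t|<\eta$ and $H(G\mid z,u)>\Psi_L(t)-\eta$.*

**Proof.** Put $g(u)=1\{u>0\}-\Pr(u>0)$, so that $\mathrm Eg(u)=0$ and $\mathrm E\{ug(u)\}>0$. Consider two labels with
$$\Pr(G=1\mid z,u)=1/2+\{g(u)-\operatorname{sign}z\}/4.$$
Then $m_1(z)<0<m_1(u)$ and $W(z,u)=-4m_1(z)m_1(u)>0$. Thus $R_L>0$.

Given labellings $G$ and $G'$, let $G_\theta$ use the conditional law of $G$ with weight $1-\theta$ and that of $G'$ with weight $\theta$. The moments $m_l$ are affine in $\theta$, so $\tau(G_\theta)$ is continuous. The conditional entropy is concave in $\theta$.

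First let $G'$ be uniform and independent of $(z,u)$. It has slope zero and entropy $\log L$. Any $G$ with $\tau(G)\ge t$ can therefore be changed into a labelling with slope exactly $t$ and no smaller entropy. If $\tau(G)>t$, then $\theta>0$ and the new entropy is positive. Hence $\Psi_L(t)>0$.

For a labelling with slope $t$, merge labels having equal $\alpha_l$. This leaves
$$W(z,u-tz)=-t-\sum_lm_l(z)\alpha_l$$
equal to zero. The result is regular with slope $t$, which proves (i).

For (ii), start from a labelling with slope $t$ and entropy above $\Psi_L(t)-\eta/2$. Mix it with $G'$ defined by
$$\Pr(G'=l\mid z,u)=1/L+c\{l-(L+1)/2\}g(u),$$
for a small $c>0$. The labelling $G'$ is regular and uses all labels. For $\theta\in(0,1]$, each difference $\alpha_l-\alpha_{l'}$ under $G_\theta$, with $l\ne l'$, is a rational function of $\theta$ that is nonzero at $\theta=1$. Hence $G_\theta$ is regular for all sufficiently small $\theta>0$. Continuity and concavity give (ii). □

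## Appendix B. Proofs of the theorems

**Proof of Theorem 1.** For (i), fix $t>R_L$. Suppose that, along a subsequence, the probability that some member of $\mathcal M_L$ has $T=\|\hat b-b^0\|_x\ge t$ is bounded away from zero. Pass to a further subsequence as described after Lemma 4. With positive probability, such a member exists for infinitely many $n$. Fix one such outcome.

Put $v_n=(\hat b-b^0)/T$ and $z^n=Xv_n$. Then $\|v_n\|_1\le2A_n/t$ for large $n$. By Lemma 3,

$$
\hat W(z^n,u-tz^n)\ge\hat W(z^n,u-Tz^n)\ge-\omega_n(t^{-1}+\|z^n\|_n)=-o(1).
$$

Lemma 5 gives $t\le R_L$, a contradiction.

For (ii), write $b=b^0+tv$, where $t=\|b-b^0\|_x$, $v\in\mathcal B$ and $\|v\|_x=1$. If $t=0$, any such $v$ may be used. Take the regular labelling of Lemma 6(i). Given the data, draw the $G_i$ independently from its conditional law at $(\langle x_i,v\rangle,u_i)$. Lemma 2 gives the result. □

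**Proof of Theorem 2.** Write $b=b^0+tv$ as above, and put $z^n=Xv$.

*Step 1: upper bound.* If $t=0$, then $N_n\le L^n$ and $\Psi_L(0)=\log L$. Let $t>0$ and $\delta_n\to0$. By Lemma 4, every minimizer counted by $N_n(b,\delta_n)$ satisfies
$$\|X(\hat b-b^0)-tz^n\|_n\le\delta_n+o_p(1)$$
uniformly. Lemma 3 then gives $\hat W(z^n,u-tz^n)\ge-o_p(1)$ uniformly over the counted partitions. Applying Lemma 5 along almost surely convergent subsequences yields

$$
n^{-1}\log N_n(b,\delta_n)\le\Psi_L(t)+o_p(1).
$$

*Step 2: lower bound.* Fix $\eta>0$. Take $G$ from Lemma 6(ii), with conditional law $k(\cdot\mid z,u)$. Given the data, draw the $G_i$ independently from $k(\cdot\mid z_i^n,u_i)$. Two statements hold with probability tending to one.

- By Lemma 2, applied to $b^0+\tau(G)v$, the labels give the subgroup structure of a member of $\mathcal M_L$ with $\|\hat b-b\|_x\le2\eta$.
- By the law of large numbers, $\prod_ik(G_i\mid z_i^n,u_i)\le\exp[-n\{\Psi_L(t)-2\eta\}]$.

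With probability tending to one over the data, the label vectors having both properties therefore carry conditional probability at least $1/2$. There must be at least $\frac12\exp[n\{\Psi_L(t)-2\eta\}]$ of them. At most $L!$ label vectors give the same partition. Hence

$$
\Pr\{n^{-1}\log N_n(b,2\eta)\ge\Psi_L(t)-3\eta\}\to1 .
$$

Let $\eta=\eta_n\to0$ slowly enough for this convergence to persist, and set $\delta_n^*=2\eta_n$. Since $N_n(b,\delta)$ is nondecreasing in $\delta$, the proof is complete. □

**Proof of Theorem 3.** (i) Conditioning on $u$ shows that $D_L(z-\theta u)\ge D_L$ for every $\theta$. If $\tau(G)=t>0$, then (A.1) gives

$$
D_L\le W\Big(z-\frac u{2t},z-\frac u{2t}\Big)=\frac{W(u,u)}{4t^2}\le\frac{\sigma^2}{4t^2}.
$$

This is the upper bound.

For the lower bound, put $\theta=D_L^{1/2}/\sigma$, which tends to zero, and $w=z-\theta u$. Let $G$ indicate the nearest optimal centre for $w$. Write $\varphi$ for the standard normal density.

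For $\eta>0$, we have $(\xi+\zeta)^2\ge\xi^2/(1+\eta)-\zeta^2/\eta$ for all real $\xi,\zeta$. The density $\mathrm E\varphi(\xi+\theta u)$ of $w$ is therefore at most $(1+\eta)^{1/2}\mathrm Ee^{\theta^2u^2/(2\eta)}$ times the $N(0,1+\eta)$ density. Thus

$$
D_L\le W(w,w)=D_L(w)\le(1+\eta)^{3/2}\,\mathrm Ee^{\theta^2u^2/(2\eta)}\,D_L .
$$

Since $u$ is sub-Gaussian and $\eta$ is arbitrary, $W(w,w)\sim D_L$.

Next,
$$\mathrm E|\mathrm E(u\mid w)|=\int\big|\mathrm E[u\{\varphi(\xi+\theta u)-\varphi(\xi)\}]\big|\,d\xi\le\theta\sigma^2,$$
and $\mathrm E\{\mathrm E(u\mid w)^4\}\le\mathrm Eu^4$. Hölder's inequality gives $\gamma^2:=\mathrm E\{\mathrm E(u\mid w)^2\}\to0$.

Because $G$ is a function of $w$,
$$|W(w,u)|\le\gamma W(w,w)^{1/2}=o(\theta),\qquad \sigma^2-\gamma^2\le W(u,u)\le\sigma^2 .$$
Substituting $z=w+\theta u$ gives $W(z,u)\sim\theta\sigma^2$ and $W(z,z)\sim2D_L$. Hence $\tau(G)\sim\sigma/(2D_L^{1/2})$.

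Finally, Zador's theorem [6, Theorem 6.2] gives $L^2D_L\to(\int\varphi^{1/3})^3/12=\pi\sqrt3/2$.

(ii) By scaling, take $\sigma=1$. Let $M$ be the matrix of $W$ on $(z,u)$, and let $\rho$ be its smallest eigenvalue. We use a form of Wielandt's inequality. Since $\rho I\preceq M\preceq I$,

$$
M_{12}^2\le(M_{11}-\rho)(M_{22}-\rho),\qquad M_{12}^2\le(1-M_{11})(1-M_{22}).
$$

Use the first bound if $M_{22}-\rho\le1-M_{11}$, and the second otherwise. In both cases $M_{12}^2\le(M_{11}-\rho)(1-M_{11})$. Dividing by $M_{11}^2$ and maximizing over $M_{11}$ gives

$$
\tau(G)\le\frac{1-\rho}{2\rho^{1/2}}=\sinh\{\tfrac12\log(1/\rho)\}. \tag{B.1}
$$

A unit eigenvector for $\rho$ defines a standard normal combination $w$ of $(z,u)$. It satisfies $W(w,w)=\rho\ge D_L$ and $H(G\mid w)\ge H(G\mid z,u)$.

Conversely, take any $L$-valued $G$ defined jointly with a standard normal $w$, and put $\rho=\mathrm E\operatorname{Var}(w\mid G)$. Realize $w=e^\top(z,u)^\top$, where $e=(1,-\rho^{1/2})^\top/(1+\rho)^{1/2}$, with the orthogonal coordinate independent of $(w,G)$. Then $M=I-(1-\rho)ee^\top$. Equality holds in (B.1), and $H(G\mid z,u)=H(G\mid w)$. This proves the formulas for $R_L$ and $\Psi_L$.

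The Gaussian rate–distortion bound [4, Chapter 10] states that $I(G;w)\ge\frac12\log(1/\rho)$. Since $H(G\mid w)=H(G)-I(G;w)$, the stated inequality follows.

For its sharpness, fix $0<\rho<e^{-2\operatorname{arsinh}t}$. Write $w=(1-\rho)^{1/2}w_1+\rho^{1/2}w_2$, with independent standard normal $w_1,w_2$. Let $G$ indicate which of $L$ equiprobable intervals contains $w_1$. Then

$$H(G)=\log L,\qquad I(G;w)\le I(w_1;w)=\tfrac12\log(1/\rho),$$

and $\mathrm E\operatorname{Var}(w\mid G)\to\rho$ as $L\to\infty$. Thus $\liminf\{\Psi_L(t)-\log L\}\ge-\frac12\log(1/\rho)$. Now let $\rho$ increase to $e^{-2\operatorname{arsinh}t}$.

(iii) Use the two labels $G=\operatorname{sign}(z-c\mu^0/\alpha)$, which are equiprobable. With $\Phi$ the standard normal distribution function, $\mathrm E(Gz)=2\varphi(c)$ and $\mathrm E(Gu)=-\alpha\{2\Phi(c)-1\}$. Therefore

$$
\tau(G)=\alpha\,\frac{2\varphi(c)\{2\Phi(c)-1\}}{1-4\varphi(c)^2}.
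$$

At $c=0.6$, this exceeds $0.541\,\alpha$. Since $R_L$ is nondecreasing in $L$, the claim follows. □

## Appendix C. Proofs of the corollaries

**Proof of Corollary 1.** Suppose that $\Delta(\mathcal A)<R_L$, and choose $b$ supported in $\mathcal A$ with $\|b-b^0\|_x<R_L$. Truncate its eigenfunction expansions at a high level, and add a small multiple of $\phi_{j1}$ to each zero component in $\mathcal A$. This gives an element of $\mathcal B$ in the open ball with support exactly $\mathcal A$. Theorem 1(ii) applies. The second claim follows from Theorem 1(i). □

**Proof of Corollary 2.** Order the true intercepts as $\alpha_1^0<\dots<\alpha_K^0$. With probability $1-\theta$, let $G$ be the true label. Otherwise, let $G=1$ if $z>0$ and $G=K$ if $z\le0$. Then $m_1(z)=-m_K(z)=\theta\varphi(0)$, and the other $m_l(z)$ vanish. By (A.1),

$$
W(z,u)=\theta\varphi(0)\{\mathrm E(u\mid G=K)-\mathrm E(u\mid G=1)\}.
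$$

As $\theta\to0$, we have $\mathrm E(u\mid G=l)\to\alpha_l^0$ and $\tau(G)\to0$. For a small fixed $\theta<\eta$, the labelling is therefore regular, with slope $t>0$.

Choose $k$ with $t\kappa_{jk}^{-1/2}>M$. Let $v$ have $j$th component $\kappa_{jk}^{-1/2}\phi_{jk}$ and all other components zero. Construct $G_i$ as above from $\langle x_i,v\rangle$, $\mu_i^0$ and an independent coin. Lemma 2 gives a local minimizer with $\|\hat b_j\|\to t\kappa_{jk}^{-1/2}$ in probability. Its proportion of altered labels is at most $\theta+o_p(1)$. □

**Proof of Corollary 3.** Label $u$ by its nearest optimal centre, and merge any labels with equal means. This labelling is regular, has slope zero, and satisfies $W(u,u)=D_L(u)$. By Lemma 2, the infimum of $\|r\|_n^2$ over $\mathcal M_L$ is at most $D_L(u)+o_p(1)$.

Suppose that the conclusion fails. By Theorem 1(i) and the argument after Lemma 4, there are an outcome and a subsequence along which
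$$\|\hat b-b^0\|_x\to T\in(0,R_L],\qquad \limsup\|r\|_n^2\le D_L(u),$$
and the empirical law of $u-X(\hat b-b^0)$ converges to that of $u-Tz$ in quadratic Wasserstein distance.

The functional $D_L(\cdot)^{1/2}$ is 1-Lipschitz for this distance, and $\hat\mu$ takes at most $L$ values. Hence $\liminf\|r\|_n^2\ge D_L(u-Tz)$.

Let $c_1,\dots,c_L$ be optimal centres for $u-Tz$, and put $\ell(\xi)=\mathrm E\min_l(u-\xi-c_l)^2$. This function is at least $D_L(u)$ everywhere, and tends to infinity with $|\xi|$. Therefore $D_L(u-Tz)=\mathrm E\ell(Tz)>D_L(u)$, a contradiction. □

## References

[1] K. Behdin, R. Benbaki, P. Radchenko, R. Mazumder, Modeling with categorical features via exact fusion and sparsity regularisation, 2026, arXiv:2603.25854.

[2] C. Cinelli, C. Hazlett, Making sense of sensitivity: extending omitted variable bias, J. R. Stat. Soc. Ser. B 82 (2020) 39–67.

[3] W.G. Cochran, The effectiveness of adjustment by subclassification in removing bias in observational studies, Biometrics 24 (1968) 295–313.

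[4] T.M. Cover, J.A. Thomas, Elements of Information Theory, second ed., Wiley, Hoboken, 2006.

[5] P. Ding, T.J. VanderWeele, Sensitivity analysis without assumptions, Epidemiology 27 (2016) 368–377.

[6] S. Graf, H. Luschgy, Foundations of Quantization for Probability Distributions, Springer, Berlin, 2000.

[7] P. Hall, J.L. Horowitz, Methodology and convergence rates for functional linear regression, Ann. Statist. 35 (2007) 70–91.

[8] C.A. Hosman, B.B. Hansen, P.W. Holland, The sensitivity of linear regression coefficients' confidence limits to the omission of a confounder, Ann. Appl. Stat. 4 (2010) 849–870.

[9] D. Kong, K. Xue, F. Yao, H.H. Zhang, Partially functional linear regression in high dimensions, Biometrika 103 (2016) 147–159.

[10] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[11] P.-L. Loh, M.J. Wainwright, Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima, J. Mach. Learn. Res. 16 (2015) 559–616.

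[12] S. Ma, J. Huang, A concave pairwise fusion approach to subgroup analysis, J. Amer. Statist. Assoc. 112 (2017) 410–423.

[13] J. Max, Quantizing for minimum distortion, IRE Trans. Inform. Theory 6 (1960) 7–12.

[14] L. Rayo, I. Segal, Optimal information disclosure, J. Polit. Econ. 118 (2010) 949–987.

[15] B.G. Stokell, R.D. Shah, R.J. Tibshirani, Modelling high-dimensional categorical data using nonconvex fusion penalties, J. R. Stat. Soc. Ser. B 83 (2021) 579–611.

[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[17] G. Xu, W. Liu, B. Chen, A lossy source coding interpretation of Wyner's common information, IEEE Trans. Inform. Theory 62 (2016) 754–768.

[18] X. Zhang, Q. Zhang, S. Ma, K. Fang, Subgroup analysis for high-dimensional functional regression, J. Multivariate Anal. 192 (2022) 105100.
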